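# What the Enhancement Step of TESR Learns: Folded, Radial and Exponentially Rough Optima

Claude

*Autonomous unpublished manuscript*

## Abstract

Transfer learning through Enhanced Sufficient Representation (TESR) completes a source representation with an independent Gaussian component, chosen to maximize distance covariance with the target response. Its theoretical advantage rests on this component being simple when the source is informative. In this paper, we determine which component the population criterion selects, and find the reverse behavior. In Gaussian logistic regression with an incomplete linear source, a continuous scalar optimum exists if and only if the source is irrelevant. When the source misses one factor of strength $\epsilon\to0$, optimal enhancements of every dimension store that factor in their norm, and their direction becomes noise. For symmetric binary models and enhancements of dimension at least two, an explicit discontinuous map has excess risk $\exp\{-(2\kappa+o(1))/\epsilon\}$, with $\kappa>0$ given by a variational formula. Every optimum then has an exponentially large Hölder norm and an exponentially small correlation with the label, although a linear sufficient enhancement is available.

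## 1 Introduction

A representation trained on source tasks seldom contains everything that a new task needs. Ge, Zhou and Huang (2025) address this with TESR, which builds on the deep dimension reduction of Huang et al. (2024). Given a source representation $R_c$, TESR appends a standard Gaussian component $R_t$, independent of $R_c$, that maximizes the distance covariance between $[R_c,R_t]$ and the target response. Their risk bound assumes that the maximizer $R_t^*$ is smooth. It improves on the target-only rate when $R_t^*$ is smoother than a sufficient representation of the target. Many components are both independent and sufficient, however, and it has not been determined which of them is $R_t^*$.

Related quadratic criteria can have unexpected optima. Liu and Ruan (2024) show that feature selection by kernel dependence maximization can discard a weak feature in the presence of a dominant one. Murray and Pickarski (2024) obtain discontinuous optimal embeddings in multidimensional scaling. For the quadratic Gromov–Wasserstein problem, Dumont et al. (2025) construct optimal plans carried by two maps, and Huang, Sun and Yang (2026) give a unique optimizer that is not a map. Xu (2026) gives finite examples in which a Gaussian regularizer forces a self-supervised encoder to retain nuisance. None of these works treats the completion of a frozen representation under an independence constraint.

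In this paper, we ask: *if the source misses exactly one independent Gaussian factor $U$, does the enhancement step recover $U$?* We give three answers of increasing precision.

1. For a binary response and any source correlated with it, the optimal scalar enhancement is folded: it must take several values at inputs that share the same source features and class probability. In standard models it is therefore discontinuous or does not exist (Theorem 1).
2. For general responses and any output dimension, a weak missing factor is encoded in $|R_t^*|$, under a nondegeneracy condition. To first order, $U$ itself scores no better than noise (Theorem 2).
3. In symmetric binary models we find the sharp exponential rate at which this radial code becomes optimal, and deduce exponential lower bounds on the roughness of all optima (Theorem 3).

The mechanism is geometric. The distance between $(c,z)$ and $(c',z')$ is most sensitive to $c-c'$ when $z-z'$ is small. The criterion therefore gains by moving observations that confirm the source's prediction toward $z=0$ and pushing the others outward. This gain is of first order in the strength of $U$, whereas a linear encoding of $U$ gains nothing at that order.

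Section 2 sets up the problem, Section 3 states the results, and Section 4 applies them to logistic and linear regression. Section 5 discusses their scope. All proofs are in the Appendix.

## 2 Framework

### 2.1 The enhancement problem

Let $(X,Y)$ follow the target distribution, with $X\in\mathbb R^d$, and let $C=R_c(X)\in\mathbb R^q$ be fixed. Write $\gamma_r=N(0,I_r)$, and let $\varphi$ and $\Phi$ be the standard normal density and distribution function. The following is in force throughout.

**Assumption 1.** $E|C|^4<\infty$, $E|Y|<\infty$, and the law of $X$ given $C$ is almost surely atomless.

An *enhancement* is a Borel map $R:\mathbb R^d\to\mathbb R^r$ such that $Z=R(X)$ has law $\gamma_r$ and is independent of $C$. Put $n=q+r$ and $W=(C,Z)$. With $\mathbb V$ denoting squared distance covariance (Székely et al., 2007), define
$$
J(Z)=\mathbb V(W,Y),\qquad J^*=\sup_R J(R(X)),\qquad \Delta(R)=J^*-J(R(X)).
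$$
We call $R$ *optimal* if $\Delta(R)=0$. This is the constrained problem that defines $R_t^*$ in Section 3.3 of Ge et al. (2025). Their penalties vanish on enhancements, so $\Delta$ is their excess risk with the source held fixed.

### 2.2 Kernel form

Let $\mathcal H_n$ be the reproducing kernel Hilbert space on $\mathbb R^n$ with kernel $\mathsf k(w,w')=|w|+|w'|-|w-w'|$. Using the same kernel on the response space, set
$$
M=E[\mathsf k(\cdot,Y)\mid X]-E\,\mathsf k(\cdot,Y).
$$
If $(W',M')$ is an independent copy of $(W,M)$, then (Sejdinovic et al., 2013)
$$
J(Z)=-E\big[|W-W'|\,\langle M,M'\rangle\big]=\big\|E[\mathsf k(\cdot,W)\otimes M]\big\|^2. \tag{1}
$$
For $Y\in\{0,1\}$, put $p=P(Y=1\mid X)$. In this case we may take $M=p-Ep$, provided the right sides of (1) are multiplied by 2.

## 3 Theoretical Results

### 3.1 Scalar enhancements fold

The first result needs no parametric model and no small parameter.

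**Theorem 1.** *Let $Y$ be binary and $r=1$. Suppose that $\operatorname{Cov}(C,Y)\ne0$ and that the law of $p$ given $C$ is almost surely atomless. If $Z$ is optimal, then with positive probability the law of $Z$ given $(C,p)$ has finite support containing at least two points. Consequently:*

*(i) if $X$ is a function of $(C,p)$, no optimal enhancement exists;*

*(ii) if the law of $X$ given $(C,p)$ almost surely has connected support, no continuous enhancement is optimal.*

The proof also shows that an optimal $[C,Z]$ is sufficient. What fails is minimality and regularity: $Z$ must use information in $X$ beyond $(C,p)$ to choose a branch.

### 3.2 A weak missing factor is stored in the norm

We now fix the law of $X$ and let the response depend on a parameter $\epsilon\downarrow0$.

**Assumption 2.** There are a variable $U=U(X)\sim N(0,1)$, independent of $C$, and square integrable functions $m,\dot m$ such that
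$$
M=m(C)+\epsilon\,U\,\dot m(C)+o(\epsilon)\quad\text{in }L^2 .
$$
Moreover, $\ell(c):=E\big[|c-C|^2\langle\dot m(c),m(C)\rangle\big]\neq0$ for $P_C$-almost every $c$.

**Theorem 2.** *Under Assumption 2, for each $r\ge1$ there are constants $J_0$ and $a>0$, and a function $u$, with the following properties.*

*(i) $J^*=J_0+a\epsilon+o(\epsilon)$. In contrast, $J(Z)=J_0+o(\epsilon)$ whenever $(U,Z)$ is jointly Gaussian and independent of $C$.*

*(ii) If $\Delta(R_\epsilon)=o(\epsilon)$ and $Z_\epsilon=R_\epsilon(X)$, then*
$$
E\big|U-u(C,|Z_\epsilon|)\big|^2\to0 .
$$
*In particular, $\operatorname{Cov}(Z_\epsilon,U)\to0$, and $Z_\epsilon/|Z_\epsilon|$ is asymptotically independent of $(C,U)$.*

The intended solution, $U$ padded with noise coordinates, thus obtains a vanishing fraction of the available gain.

### 3.3 The sharp exponential law

**Assumption 3.** $X=(C,U,\xi)\sim N(0,I_d)$ with $q\geq1$ and $d\ge q+2$, and
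$$
P(Y=1\mid X)=\tfrac12+h(C_1+\epsilon U),
$$
where $Y$ is binary, $h$ is odd and continuously differentiable, and $h'$ is positive and bounded.

Optimal enhancements exist in this model by Lemma A.1. Define the decreasing function $\rho$ by $\gamma_r\{|z|<\rho(t)\}=1-\Phi(t)$, and let $\theta=\rho^{-1}$. The *radial code* is the enhancement
$$
R^\circ(X)=\rho(V)\,\Theta,\qquad V=\operatorname{sgn}(C_1)\,U,
$$
where $\Theta$ is a function of $\xi$ that is uniform on the unit sphere. Its norm jumps across the source's decision boundary $\{C_1=0\}$.

Write $C=(C_1,\bar C)$, and let $N\sim\gamma_1$ and $Z\sim\gamma_r$ be independent of $C$. For $k\in\mathcal H_n$, put
$$
A(y)=\int_0^1\lambda^{1/2}(1-\lambda)^{(n-1)/2}e^{-\lambda y/2}\,Eh'(\sqrt{1-\lambda}\,N)\,d\lambda,
$$
$$
B(k)=h'(0)\,E\left[\frac{|\theta'(|Z|)|\,\operatorname{Var}\{k(0,\bar C,Z)\mid \bar C,|Z|\}}{|Z|\,A(|\bar C|^2+|Z|^2)}\right],
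\qquad
\frac1\kappa=2\sup_{\|k\|\le1}B(k).
$$

**Theorem 3.** *Let Assumption 3 hold and let $r\ge2$. Then $0<\kappa<\infty$, and the following hold.*

*(i) As $\epsilon\downarrow0$,*
$$
\Delta(R^\circ)=\exp\{-(2\kappa+o(1))/\epsilon\}.
$$

*(ii) For each $\kappa'\in(0,\kappa)$ there is a constant $L$ such that, for all small $\epsilon$, every enhancement $R$ satisfies*
$$
|\operatorname{Cov}(R(X),Y)|\le L\tau,\qquad\text{where }\ \tau=\Delta(R)^{1/2}+e^{-\kappa'/\epsilon}.
$$
*If in addition $L\tau\le\sqrt\epsilon$, there are $x,x'\in[-1,1]^d$ with*
$$
|x-x'|\le L\tau/\sqrt\epsilon\qquad\text{and}\qquad|R(x)-R(x')|\ge1/L .
$$

In particular, for each $\alpha\in(0,1]$, every optimal enhancement obeys
$$
[R_t^*]_{C^\alpha([-1,1]^d)}\ge e^{(\alpha\kappa-o(1))/\epsilon},
\qquad
|\operatorname{Cov}(R_t^*(X),Y)|\le e^{-(\kappa-o(1))/\epsilon}.
$$

**Remark 1.** Part (ii) also bounds approximation error from below. Fix $\kappa''<\kappa$. An enhancement that is $\Lambda$-Lipschitz on the cube, with $1\le\Lambda\le e^{\kappa''/\epsilon}$, has excess risk at least a constant times $\epsilon/\Lambda^2$.

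**Remark 2.** Adding $Z$ to a linear least squares predictor based on $C$ lowers the mean squared error by exactly $|\operatorname{Cov}(Z,Y)|^2$. This improvement is of order $\epsilon^2$ for $U$, and exponentially small for the TESR optimum.

The exponential scale comes from a logarithmic divergence $\int dc_1/|c_1|$ at the decision boundary. The same mechanism acts at the Fermi surface in the theory of superconductivity of Bardeen, Cooper and Schrieffer (1957). There too, the sharp constant is determined by a quadratic form on the surface (Frank et al., 2007). We borrow this picture but use no result from that theory.

### 3.4 The role of concatenation

The independence constraint alone does not cause these effects.

**Proposition 1.** *Let $r=1$ and $\epsilon>0$. Take $X$ and $h$ as in Assumption 3, with $P(Y=1\mid X)=\frac12+h(aC_1+\epsilon U)$.*

*(i) For every $a$, the maximizers of $\mathbb V(Z,Y)$ over enhancements are exactly $Z=\pm U$.*

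*(ii) If $a=0$, the maximizers of $J$ are also exactly $Z=\pm U$.*

In this model, keeping both constraints and removing $R_c$ from the dependence term recovers the missing factor.

## 4 Examples

**Example 1 (logistic regression).** Let $X\sim N(0,I_d)$ and $P(Y=1\mid X)=(1+e^{-\beta^\top X})^{-1}$. Let $R_c(X)=B_c^\top X$, where $B_c$ has orthonormal columns whose span does not contain $\beta$. After rotations, $\beta^\top X=aC_1+\epsilon U$ with $a=|B_c^\top\beta|$, and $U$ is a linear sufficient enhancement.

Take $d\ge q+2$ and $r=1$. By Theorem 1 and Proposition 1, a continuous optimum exists if and only if $B_c^\top\beta=0$, that is, if and only if the source is irrelevant. If $d=q+1$ and $a>0$, there is no scalar optimum at all. For $d\ge q+2$, $r\ge2$ and fixed $a>0$, Theorem 3 shows that the Hölder seminorms of all optima diverge at least exponentially as the source approaches sufficiency. The same statements hold for the probit link.

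**Example 2 (linear regression).** Let $Y=C_1+\epsilon U+N$, with $(C,U,N)$ standard Gaussian and $N$ independent of $X$. Write $\varphi_v$ for the $N(0,v)$ density. The curve $\iota(t)=E\,\mathsf k(\cdot,t+N)$ satisfies $\langle\iota'(t),\iota'(s)\rangle=2\varphi_2(t-s)$, so the expansion in Assumption 2 holds with $\dot m(c)=\iota'(c_1)$. Gaussian integration by parts gives
$$
\ell(c)=-2\varphi_3'(c_1)-4c_1\varphi_3(c_1)=-\tfrac{10}3c_1\varphi_3(c_1).
$$
Hence Theorem 2 applies for every $r$.

## 5 Conclusion and Discussion

The existence of a simple independent complement does not make the TESR optimum simple. In the models above, an informative source produces a folded or radial optimum, and the lower bound on its roughness grows as the source improves. Smoothness of $R_t^*$ is therefore a substantive hypothesis, which can fail when the source representation and the target index are both linear.

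Our results concern the constrained population problem. They do not describe the penalized objective with finite multipliers, or a network stopped before convergence, so they do not contradict the experiments of Ge et al. (2025). The asymptotics hold for fixed $q$ and $r$, and we have not quantified how small $\epsilon$ must be. Theorem 3 also uses the symmetry of $h$. It remains open whether a continuous optimum exists for $r\ge2$ and fixed $\epsilon$, and what rate replaces the exponential law without symmetry.

# Appendix

## A Technical preliminaries

The law $\mu=P_C\otimes\gamma_r$ of $W$ is the same for all enhancements. For centered $f\in L^2(\mu)$, put
$$
Kf(w)=E[\mathsf k(w,W)f(W)]=\text{const}-E[|w-W|f(W)],\qquad Q(f)=\langle f,Kf\rangle_\mu .
$$
The operator $K$ is bounded because $0\le\mathsf k(w,w')\le2|w'|$. With $f(W)=E[M\mid W]$ we have $J=Q(f)$, or $J=2Q(f)$ in the binary convention.

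For real $f$, the reproducing property gives $\langle k,f\rangle_\mu=\langle k,Kf\rangle_{\mathcal H_n}$ and $Q(f)=\|Kf\|^2$. Since energy distance separates distributions, $Q(f)>0$ unless $f=0$. Every $k\in\mathcal H_n$ satisfies
$$
k(0)=0,\qquad |k(w)-k(w')|\le\|k\|\,(2|w-w'|)^{1/2}. \tag{2}
$$
By weak compactness and (2), the unit ball of $\mathcal H_n$ is compact under locally uniform convergence.

We use two classical facts. The Hardy–Littlewood inequality says that, for given square integrable real marginals, the comonotone joint law uniquely maximizes the expected product. The bathtub principle (Lieb and Loss, 2001, Theorem 1.14) gives, for integrable $F$ and $0<b<1$,
$$
\max\Big\{\int Fa\,d\gamma_r:\ 0\le a\le1,\ \int a\,d\gamma_r=b\Big\}=\min_y\Big\{yb+\int(F-y)_+\,d\gamma_r\Big\}.
$$
The maximum is attained by any admissible $a$ that equals 1 where $F$ is above a threshold and 0 where $F$ is below it.

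A *randomized enhancement* is a vector $Z\sim\gamma_r$ that is independent of $C$ and conditionally independent of $Y$ given $X$.

**Lemma A.1.** *The maximum of $J$ over randomized enhancements is $J^*$. If the law of $X$ given $(C,M)$ is atomless, an optimal enhancement exists.*

*Proof.* Suppose that $X$ is conditionally atomless given a statistic $S$. Inject $X$ measurably into $\mathbb R$ and apply the conditional distribution function. The result is a uniform variable that is a function of $X$ and independent of $S$. With it, any conditional law of $Z$ given $S$ can be realized by a function of $X$.

Apply this to $S=(C,M_\delta)$, where $M_\delta$ is a countably valued function of $M$ within distance $\delta$ of $M$. By (1), the replacement changes $\sqrt J$ by $O(\delta)$. Hence the two suprema agree.

The admissible laws of $(C,M,Z)$ form a weakly compact set. On it, (1) is continuous by uniform integrability, so a randomized maximizer exists. Taking $S=(C,M)$ proves the last claim. ∎

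## B Proofs

### B.1 Proof of Theorem 1

Let $Z$ be optimal, $f(W)=E[M\mid W]$, $g=Kf$ and $G=g(W)$.

**Step 1: $(C,p)$ and $(C,G)$ determine each other.** We apply the linearization argument of Burton (1987) conditionally on $C$. If $\tilde f$ arises from a randomized enhancement, Lemma A.1 gives
$$
0\ge Q(\tilde f)-Q(f)=2\langle g,\tilde f-f\rangle_\mu+Q(\tilde f-f).
$$
Thus $\langle g,\tilde f\rangle_\mu\ge\langle g,f\rangle_\mu$ forces $\tilde f=f$.

Let $\pi^\pm(c,z)$ be the rank of $g(c,z)$ under $\gamma_1$, with ties broken by the value of $\pm z$. Both ranks are uniform given $C$. Let $\mathsf q_c$ be the quantile function of $M$ given $C=c$, which is strictly increasing. The functions $f^\pm=\mathsf q_c(\pi^\pm)$ have the same conditional law as $M$, so they arise from randomized enhancements. By Hardy–Littlewood,
$$
\langle g,f^\pm\rangle_\mu\ge E[GM]=\langle g,f\rangle_\mu .
$$
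Hence $f^+=f=f^-$. Ties therefore have probability zero, and $(C,f(W))$ and $(C,G)$ determine each other. Moreover $Ef(W)^2=EM^2$, so $M=f(W)$.

**Step 2: $g(c,\cdot)$ is not monotone.** Write $|w-W|=|z-Z|+e$, where
$$
e=\frac{|c-C|^2}{|w-W|+|z-Z|}\le|c-C|.
$$
Since $M$ is bounded and centered, $E[|z-Z|M]=\mp E[ZM]+o(1/|z|)$ as $z\to\pm\infty$. On $\{|Z|\le|z|/2\}$ we have $|z|e\le|c-C|^2$, and $|z|e\to|c-C|^2/2$ pointwise. The complementary event contributes $o(1)$ to $E[|z|eM]$, by independence and Gaussian tails. Therefore
$$
g(c,z)=L_\pm-\frac{E[|c-C|^2M]}{2|z|}+o(1/|z|),\qquad z\to\pm\infty,
$$
for constants $L_\pm$.

Put $v=\operatorname{Cov}(C,Y)$. The numerator equals $\text{const}-2v^\top c$. The variable $v^\top C$ is not constant, because its covariance with $Y$ is $|v|^2$. So the numerator is nonzero on a set of $c$ of positive probability. For these $c$, the function $g(c,\cdot)$ approaches both of its limits from the same side.

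**Step 3: the fibers.** Suppose this side is from above; the other case is symmetric. Then $\max g(c,\cdot)>\max(L_+,L_-)$. Each value strictly between these two numbers has a compact level set with at least two points.

The function $g(c,\cdot)$ is $C^1$ by dominated convergence, so Sard's theorem provides a regular value in this range. The preimage of a small interval around it is a finite union of at least two intervals, each mapped diffeomorphically onto it. For $G$ in this interval, the law of $Z$ given $(C,G)$ charges exactly the finitely many preimages $z_i$, with weights proportional to $\varphi(z_i)/|\partial_zg(c,z_i)|$. By Step 1, this is the law of $Z$ given $(C,p)$.

In case (i), that law would be a point mass. In case (ii), for continuous $R$, its support would be the closure of a connected set. Both are contradictions. ∎

### B.2 Proof of Theorem 2

Regard $m$ as a centered function of $w=(c,z)$. Uniformly over randomized enhancements,
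$$
J(Z)=Q(m)+2\epsilon E[U\,\Gamma(C,Z)]+o(\epsilon),\qquad\Gamma(c,z)=\langle\dot m(c),Km(c,z)\rangle . \tag{3}
$$
Here $\Gamma\in L^2(\mu)$, since $Km$ is bounded. Up to a constant depending on $c$, we have $\Gamma(c,\cdot)=-F_c*\gamma_r$, where
$$
F_c(z)=E\Big[\big(\sqrt{|c-C|^2+|z|^2}-|z|\big)\langle\dot m(c),m(C)\rangle\Big].
$$
The function $F_c$ is bounded, continuous and radial. By dominated convergence, $|z|F_c(z)\to\ell(c)/2\ne0$ as $|z|\to\infty$, so $F_c$ is not constant. Gaussian convolution is injective on bounded functions and produces real analytic ones. Hence $\Gamma(c,\cdot)$ is radial and has null level sets.

Let $H_c$ be the continuous distribution function of $\Gamma(c,Z)$, and set $u(c,|z|)=\Phi^{-1}(H_c(\Gamma(c,z)))$. By Hardy–Littlewood given $C$, the unique law of $(C,U,Z)$ that maximizes $E[U\Gamma]$ has $U=u(C,|Z|)$. Its value $a/2$ is positive. If $(U,Z)$ is jointly Gaussian and independent of $C$, the symmetry $(U,Z)\mapsto-(U,Z)$ gives $E[U\Gamma]=0$. With Lemma A.1, this proves (i) for $J_0=Q(m)$.

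The admissible laws of $(C,U,Z)$ form a weakly compact set. On it, $E[UF(W)]$ is continuous for each $F\in L^2(\mu)$, as one sees by approximating both factors in $L^2$ by bounded continuous functions. By (3), enhancements with excess risk $o(\epsilon)$ converge in joint law to the unique maximizer. Taking $F=u$ gives $E[Uu(C,|Z_\epsilon|)]\to1$, which is the stated $L^2$ convergence. The remaining claims follow because $Z_\epsilon/|Z_\epsilon|$ is uniform and independent of $(C,|Z_\epsilon|)$. ∎

### B.3 Proof of Theorem 3

Write $\langle x\rangle=(1+|x|^2)^{1/2}$, and let $\chi$ be the density of $|Z|$. Constants implicit in $\lesssim$ depend only on $h,d,q,r$ and, in the last step, $\kappa'$. We take $\epsilon$ small throughout.

The radial code has regression function
$$
f_\epsilon(c,z)=\operatorname{sgn}(c_1)\,h\big(|c_1|+\epsilon\theta(|z|)\big).
$$
Both $f_\epsilon$ and $g_\epsilon=Kf_\epsilon$ are odd in $c_1$ and radial in $z$. The first lemma implies that the radial code exactly maximizes its own linearized objective.

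**Lemma B.1.** *At $w=(c,se_1)$ with $s>0$, we have $-\partial_sg_\epsilon=c_1b_\epsilon(c,s)$, where $b_\epsilon$ is continuous and*
$$
|b_\epsilon-b_0|\lesssim\epsilon s\langle w\rangle^{-3},\qquad
b_\epsilon\gtrsim s\langle c\rangle^{-3}\langle s\rangle^{-3},\qquad
b_0((0,\bar c),s)=\varphi(0)\,s\,A(|\bar c|^2+s^2).
$$

*Proof.* Use $|w|=(2\sqrt\pi)^{-1}\int_0^\infty(1-e^{-t|w|^2})t^{-3/2}dt$, complete the square, and put $\lambda=2t/(1+2t)$. This gives
$$
g_0(w)=\varphi(0)\int_0^1\lambda^{-3/2}(1-\lambda)^{(n-1)/2}e^{-\lambda|w|^2/2}\,Eh(\lambda c_1+\sqrt{1-\lambda}\,N)\,d\lambda .
$$
Since $h$ is odd,
$$
b_0=\varphi(0)\,s\int_0^1\!\!\int_0^1\lambda^{1/2}(1-\lambda)^{(n-1)/2}e^{-\lambda|w|^2/2}\,Eh'(x\lambda c_1+\sqrt{1-\lambda}\,N)\,dx\,d\lambda .
$$
This yields the formula at $c_1=0$. Restricting to $\lambda\le\langle w\rangle^{-2}/2$ yields $b_0\gtrsim s\langle w\rangle^{-3}$.

Let $v=f_\epsilon-f_0$. It is centered, and $\|v\|_{L^8(\gamma_n)}\lesssim\epsilon$. For $j=1,2,3$, the derivative $D^j|w|$ is $O(|w|^{1-j})$, which is locally in $L^{4/3}$ because $n\ge3$. Hence $Kv\in C^3$, and
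$$
|D^jKv(w)|\lesssim\epsilon\langle w\rangle^{-j}. \tag{4}
$$
For $|w|\le1$, this is Hölder's inequality. For $|w|\ge1$, use $Ev=0$ to subtract $D^j|w|$ from the kernel $D^j|w-W|$. On $\{|W|\le|w|/2\}$ the difference is $O(|W||w|^{-j})$. On the complement, Hölder's inequality with exponents $(4/3,8,8)$ gives a Gaussian tail factor.

By symmetry, $\partial_sKv$ vanishes when $c_1=0$ or $s=0$. If $|w|\le1$, integrate (4) from zero in both variables. If $|w|\ge1$, integrate only in those of the two variables whose modulus is below $|w|/2$. The integration then stays outside the ball of radius $|w|/\sqrt2$. In every case $|\partial_sKv|\lesssim\epsilon|c_1|s\langle w\rangle^{-3}$, which proves the remaining bounds. ∎

**Level sets.** For $t\in\mathbb R$, let $\mathcal D_t$ be the set of functions $\delta=a-1\{|z|<\rho(t)\}$ with $0\le a\le1$ and $\int\delta\,d\gamma_r=0$. For given $(c,t)$ and $\delta\in\mathcal D_t$, define
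$$
T(z)=\Big|\int_{\rho(t)}^{|z|}b_\epsilon(c,s)\,ds\Big|,\qquad
D=\int T|\delta|\,d\gamma_r,\qquad
I=\int\psi|\delta|\,d\gamma_r,
$$
where $\psi(z)=|z|^{1/2}+|z|$. Put $\pi_t=\Phi(-|t|)$ and $\omega(c,t)=\langle c\rangle^3\pi_t^{1/5}$.

**Lemma B.2.** *We have $I\lesssim\omega$ and $I^2\lesssim\omega D$. Consequently, for all $\tau>0$,*
$$
\tau I-|c_1|D\lesssim\omega\,\min(\tau,\tau^2/|c_1|). \tag{5}
$$

*Proof.* The measure $\nu=|\delta|\gamma_r$ is dominated by $\gamma_r$ and has mass at most $2\pi_t$. Cauchy–Schwarz gives $I\lesssim\pi_t^{1/2}$.

Write $\rho=\rho(t)$ and $\mathcal N=\{\rho/2\le|z|\le2\rho\}$. Off $\mathcal N$, Lemma B.1 gives $T\gtrsim\langle c\rangle^{-3}|z|^2\langle z\rangle^{-3}$, so $\psi^2/T\lesssim\langle c\rangle^3\langle z\rangle^4/|z|$. The last function lies in $L^{3/2}(\gamma_r)$ because $r\ge2$. By Cauchy–Schwarz and Hölder,
$$
\Big(\int_{\mathcal N^c}\psi\,d\nu\Big)^2\le D\int_{\mathcal N^c}\frac{\psi^2}{T}\,d\nu\lesssim\langle c\rangle^3\pi_t^{1/3}D .
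$$

Let $H=\sup_{\rho/2\le s\le2\rho}\chi(s)/b_\epsilon(c,s)$. Then $\nu(\mathcal N\cap\{T\le y\})\le2Hy$, and so
$$
D\ge\int_0^\infty(\nu(\mathcal N)-2Hy)_+\,dy=\frac{\nu(\mathcal N)^2}{4H}.
$$
It follows that
$$
\Big(\int_{\mathcal N}\psi\,d\nu\Big)^2\lesssim\langle c\rangle^3\rho^{r-1}\langle\rho\rangle^4e^{-\rho^2/8}D\lesssim\omega D,
$$
since $\pi_t\gtrsim\min(1,\rho)^re^{-\rho^2/2}$. Maximizing over $D$ gives (5). ∎

Now take any randomized enhancement, with regression function $f$, and put $v=f-f_\epsilon$. Since $V\sim\gamma_1$ is independent of $C$,
$$
\delta_{c,t}(z)=P(V>t\mid C=c,Z=z)-1\{|z|<\rho(t)\}
$$
belongs to $\mathcal D_t$. We have $M=\operatorname{sgn}(C_1)h(|C_1|+\epsilon V)$, so the layer cake formula gives
$$
v(c,z)=\operatorname{sgn}(c_1)\int\epsilon h'(|c_1|+\epsilon t)\,\delta_{c,t}(z)\,dt. \tag{6}
$$
Let $\mathsf m(dc,dt)=\epsilon h'(|c_1|+\epsilon t)\gamma_q(dc)\,dt$. Each $\delta_{c,t}$ has mean zero and the sign of $|z|-\rho(t)$. Lemma B.1 therefore gives
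$$
-\langle g_\epsilon,v\rangle_\mu=\mathcal L:=\int|c_1|D\,d\mathsf m,
\qquad
Q(f)-Q(f_\epsilon)=Q(v)-2\mathcal L. \tag{7}
$$
For $k\in\mathcal H_n$, let $S_\epsilon(k)$ be the supremum of $\langle k,v\rangle_\mu-\mathcal L$ over randomized enhancements.

**Lemma B.3.** *Suppose that $\epsilon_j,\eta_j\downarrow0$, $\|k_j\|\le1$, and $k_j\to k$ locally uniformly. Then*
$$
\frac{S_{\epsilon_j}(\eta_jk_j)}{\epsilon_j\eta_j^2\log(1/\eta_j)}\longrightarrow B(k).
$$
*Moreover, $0<\kappa<\infty$.*

*Proof.* We drop the index on $\epsilon$ and $\eta$. By (6) and (7), $S_\epsilon(\eta k_j)=\int\sigma\,d\mathsf m$, where
$$
\sigma(c,t)=\sup_{\delta\in\mathcal D_t}\int\big\{\operatorname{sgn}(c_1)\,\eta k_j(c,z)\,\delta-|c_1|T|\delta|\big\}\,d\gamma_r\ \ge0 .
$$
Equality holds because all these suprema are attained simultaneously: given $C=c$, couple $V$ comonotonically with $\operatorname{sgn}(c_1)(g_\epsilon+\eta k_j)(c,Z)$.

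Subtracting $k_j(c,0)$ and using (2) and (5), we get
$$
\sigma\lesssim\omega\min(\eta,\eta^2/|c_1|). \tag{8}
$$
The regions $|c_1|\le\eta$ and $|c_1|\ge1$ thus contribute $O(\epsilon\eta^2)$. In the remaining region, substitute $c_1=\pm\eta^x$ with $0<x<1$, so that $|dc_1|=|c_1|\log(1/\eta)\,dx$.

Fix the sign and $(x,\bar c,t)$. Then $c_1\to0$ and $\lambda:=\eta/|c_1|\to0$. With $\rho=\rho(t)$, the bathtub principle gives $|c_1|\sigma/\eta^2=\min_yF_j(y)$, where
$$
F_j(y)=\lambda^{-2}\int\big[\lambda\operatorname{sgn}(|z|-\rho)\,(\pm k_j(c,z)-y)-T(z)\big]_+\,d\gamma_r .
$$
Fix $y$. Off the annulus $\mathcal N$, the function $T$ is bounded below uniformly in $j$. By (2), the integrand there vanishes unless $|z|$ is at least of order $\lambda^{-2}$, so this part tends to zero.

On $\mathcal N$, put $|z|=\rho+\lambda u$. Then $T/\lambda\to b|u|$ with $b=b_0((0,\bar c),\rho)$, and $T/\lambda$ is bounded below by a fixed multiple of $|u|$. By dominated convergence,
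$$
F_j(y)\to\frac{\chi(\rho)}{2b}\,E\big(\pm k(0,\bar c,\rho\Theta)-y\big)^2 .
$$
The $F_j$ are convex and the limit is coercive, so the minima converge:
$$
\frac{|c_1|\sigma}{\eta^2}\to\frac{\chi(\rho)}{2b}\operatorname{Var}k(0,\bar c,\rho\Theta).
$$

By (8), dominated convergence applies in $(x,\bar c,t)$. Summing over the two signs, the limit in the lemma is
$$
h'(0)\varphi(0)\iint\frac{\chi(\rho(t))}{b_0((0,\bar c),\rho(t))}\operatorname{Var}k(0,\bar c,\rho(t)\Theta)\,dt\,\gamma_{q-1}(d\bar c).
$$
By Lemma B.1 and the substitution $t=\theta(s)$, this equals $B(k)$.

The bound (8) shows that $B$ is bounded on the unit ball. It is positive at $k=\mathsf k(\cdot,(0,e_1))$, which is not radial in $z$. Hence $0<\kappa<\infty$. ∎

**Lower bound in (i).** Let $\kappa_1>\kappa$. Choose $k$ with $\|k\|=1$ and $2\kappa_1B(k)>1$, and put $\eta=e^{-\kappa_1/\epsilon}$. For every $v$ we have $Q(v)\ge2\langle\eta k,v\rangle_\mu-\eta^2$. By (7) and Lemmas A.1 and B.3,
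$$
\tfrac12\Delta(R^\circ)\ge2S_\epsilon(\eta k)-\eta^2=\big(2\kappa_1B(k)-1+o(1)\big)e^{-2\kappa_1/\epsilon}.
$$

**Upper bound in (i).** Fix $\kappa'<\kappa$, and choose $\beta>0$ with $(1-\beta)\kappa>\kappa'$. For any enhancement, put $\eta=\|Kv\|$. Then $\eta^2=Q(v)$ and $\eta\lesssim\|v\|_{L^2(\mu)}\lesssim\epsilon$. We claim that, for small $\epsilon$ and uniformly over enhancements,
$$
2\mathcal L\ge(1+\beta)\eta^2\qquad\text{or}\qquad\mathcal L\le\eta^2\le e^{-2\kappa'/\epsilon}. \tag{9}
$$
If the first alternative fails, then $\eta>0$, $\mathcal L\le\eta^2$, and
$$
S_\epsilon(Kv)\ge\eta^2-\mathcal L\ge(1-\beta)\eta^2/2 .
$$
Lemma B.3 and compactness of the unit ball give the uniform bound
$$
S_\epsilon(Kv)\le\big(1/(2\kappa)+o(1)\big)\,\epsilon\eta^2\log(1/\eta).
$$
Hence $\epsilon\log(1/\eta)\ge\kappa'$, which proves (9).

By (7), an enhancement that improves on $R^\circ$ falls under the second alternative, and the improvement is at most $2\eta^2$. So $\Delta(R^\circ)\le2e^{-2\kappa'/\epsilon}$. Letting $\kappa'$ and $\kappa_1$ tend to $\kappa$ proves (i).

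**Proof of (ii).** By (7), $\Delta(R)\ge2(2\mathcal L-\eta^2)$. Either alternative in (9) therefore gives $\mathcal L\lesssim\tau^2$. Integrating (5) gives
$$
\tau\int I\,d\mathsf m\lesssim\mathcal L+\epsilon\tau^2\big(1+\log_+(1/\tau)\big)\lesssim\tau^2,
$$
because $\tau\ge e^{-\kappa'/\epsilon}$. Since $E[Zf_\epsilon(W)]=0$, formula (6) yields
$$
|\operatorname{Cov}(Z,Y)|=|E[Zv(W)]|\le\int I\,d\mathsf m\lesssim\tau .
$$

For the second claim, let $\zeta=L_1\tau/\sqrt\epsilon$ for a large constant $L_1$, and let $\Sigma=\{c:\zeta\le|c_1|\le2\zeta\}$. We take $L\ge4L_1$, so that $\zeta\le1/4$. By Lemma B.2 and Cauchy–Schwarz,
$$
\int_{\Sigma\times\mathbb R}I\,d\mathsf m\lesssim\mathcal L^{1/2}\Big(\int_{\Sigma\times\mathbb R}\frac{\omega}{|c_1|}\,d\mathsf m\Big)^{1/2}\lesssim\tau\sqrt\epsilon .
$$
Let $[\,\cdot\,]$ denote clipping to $[-1,1]$, and put $\mathcal E=\big|[V]-[\theta(|Z|)]\big|$. Then
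$$
\int_{-1}^1I(c,t)\,dt=E[\psi(Z)\mathcal E\mid C=c].
$$
On $\Sigma\times[-1,1]$ the factor $h'$ is bounded below, and $P(C\in\Sigma)\gtrsim\zeta$. Hence
$$
E[\psi(Z)\mathcal E\mid C\in\Sigma]\lesssim1/L_1 .
$$
Given $C\in\Sigma$, the vector $Z$ still has law $\gamma_r$. Thus $P(\mathcal E\ge1/4\mid C\in\Sigma)$ can be made arbitrarily small by choosing $L_1$ large.

Let $X^\dagger$ be $X$ with the sign of $C_1$ reversed. This reflection preserves the conditional law given $C\in\Sigma$ and reverses $V$. The event $\{X\in[-1,1]^d,\ V\ge1/2\}$ has a fixed positive conditional probability. For large $L_1$, it therefore contains a point $x$ such that $\mathcal E<1/4$ at both $x$ and $x^\dagger$. At this point, $\theta(|R(x)|)>1/4$ and $\theta(|R(x^\dagger)|)<-1/4$. Consequently
$$
|R(x)-R(x^\dagger)|\ge\rho(-1/4)-\rho(1/4),\qquad|x-x^\dagger|\le4\zeta .
$$
Enlarging $L$ completes the proof. ∎

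### B.4 Proof of Proposition 1

Euclidean distance is a constant multiple of the measure of the separating hyperplanes. Since $EM=0$, this gives
$$
\mathbb V(W,Y)=\text{const}\int_{S^{n-1}}\int_{\mathbb R}\big(E[M1\{e^\top W>s\}]\big)^2\,ds\,de. \tag{10}
$$
The same formula holds in dimension one for $\mathbb V(Z,Y)$.

Put $\Psi(s)=E[M1\{U>s\}]>0$. Given $C$, the variable $M$ is strictly increasing in $U$, and $Z\sim\gamma_1$. Hardy–Littlewood and the symmetry $(C,U)\mapsto-(C,U)$ give
$$
-\Psi(s)=E[M1\{-U>s\}]\le E[M1\{Z>s\}]\le\Psi(s). \tag{11}
$$
Equality holds on the right only if $\{Z>s\}=\{U>s\}$ almost surely, and on the left only if $\{Z>s\}=\{-U>s\}$ almost surely. So $\pm U$ maximize $\mathbb V(Z,Y)$, and any maximizer attains one of the two bounds for every $s$. By continuity in $s$, it is always the same bound. This proves (i).

If $a=0$, then (11) also holds conditionally on $C$. A half-space with $e_n\ne0$ has the form $\{\pm Z>s(C)\}$. The integrand in (10) is therefore at most $(E\Psi(s(C)))^2$, with equality for $Z=\pm U$. Any maximizer attains this bound for almost every half-space. Letting $e$ tend to the last coordinate vector, we see that it attains one of the bounds in (11) for every $s$. Hence $Z=\pm U$. ∎
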